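# Maximizing Hill Diversity in Committee Elections: An ETH Dichotomy for Rational Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richness, Shannon's entropy, and the Simpson index are, up to monotone transformations, the Hill numbers of orders 0, 1, and 2. We ask for which orders $q$ one can efficiently find a most diverse committee among those that reach a given Satisfaction Approval Voting score. For rational $q\ge 0$, and assuming the Exponential Time Hypothesis (ETH), we show that polynomial time is possible exactly for $q\in\{0,2,3,4,\dots\}$. Consequently, under ETH, no Hill number of rational order both prioritizes the balancing of rare labels and is tractable for this score. The lower bound encodes a network flow in a single sum of radicals, for which we prove the required separation bound unconditionally.

## 1 Introduction

Suppose that a city selects $k$ projects, each labelled with a topic. It wants the topics to be as diverse as possible while keeping a prescribed level of voter support. Böhm, Bredereck, and Fluschnik [2026a] model this task as maximizing a diversity index subject to a lower bound on the committee's score. They take three indices from ecology: Richness, Shannon's entropy, and the Simpson index.

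In ecology, these three are settings of a single parameter, the *order* $q$ of the Hill number [Hill, 1973]. The smaller the order, the more a rare label counts. A city that finds Richness too coarse, and Shannon's entropy too indifferent to rare topics, might choose $q=1/2$. We ask whether this choice affects the complexity of computing the outcome.

There is reason to expect that it does not. For every $q>0$, the task is to maximize a sum of strictly concave functions of the label counts. Without a score bound, the same greedy committee is optimal for all orders. Yet under ETH, with a bound on the score of Satisfaction Approval Voting (SAV), the orders $2$ and $3$ are tractable and every rational order between them is not.

**Our Contributions.** Assuming ETH, we classify all rational orders $q\ge0$: maximizing diversity under an SAV score bound is polynomial-time solvable if and only if $q\in\{0,2,3,\dots\}$ (Theorem 1). For every other rational order and every $\eta>0$, ETH excludes time $2^{O((\log N)^{2-\eta})}$ on inputs of length $N$ (Theorem 2). The main work concerns the non-integer orders. The same construction also covers $q=1$, whose complexity Böhm et al. [2026a] leave open.

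The classification bears on the choice of an index. A Hill number satisfies their property *Prioritization of Rare Label Balancing* exactly if $0<q<2$. Under ETH, no rational order therefore combines this property with tractability for SAV (Corollary 1), whereas their Lexicographic Counting Index does.

For every rational order, standard methods give an additive approximation scheme and an exact algorithm with running time $2^{O(\sqrt k)}N^{O(1)}$.

A star (⋆) indicates that the proof is in the appendix.

**Related Work.** The closest work is that of Böhm et al. [2026a]. For SAV, they solve the problem in polynomial time for Richness and for their new index, and they solve its decision variant for the Simpson index. Our algorithm for integer orders is a routine extension of their dynamic programming approach. Their hardness results for score bounds use scores that are hard to optimize on their own, which the SAV score is not.

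Böhm et al. [2026b] study Richness and the Simpson index in housing allocation. Leinster and Meckes [2016] and Eguchi [2026] maximize Hill numbers and related measures over probability distributions, where integrality plays no role. Emmerich et al. [2026] prove NP-hardness of subset selection for a diversity measure based on pairwise distances. Our model has no distances, so the hardness must come from the label counts and scores.

Two knapsack techniques enter our elections. Wojtczak [2018] uses distinct prime denominators to obtain high precision from small numbers. Pferschy et al. [2021] use weights that approximate the items' irrational contributions to the objective.

The main obstacle is that a nonzero sum of radicals might be extremely close to zero. The general explicit lower bounds are doubly exponentially small in the number of terms [Burnikel et al., 2000; Aymone et al., 2026], and the bound of Eisenbrand et al. [2024] contains an ineffective constant. These bounds are too weak for our reduction, so we choose radicands for which we can prove a better one. We combine power series expansion, used for special radicands by Kayal and Saha [2012], with the Chebyshev polynomial method by which Borwein et al. [1999] bound orders of vanishing.

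## 2 The Model

We use the model of Böhm et al. [2026a] and write $[t]=\{1,\dots,t\}$. An election has agents $A$, candidates $C$, an approval set $U(a)\subseteq C$ for each agent $a$, and a committee size $k$. Each candidate carries one of $m$ labels. For a committee $S\subseteq C$ of size $k$, let $n_i(S)$ be the number of its members with label $i$, and let $p_i(S)=n_i(S)/k$.

A scoring function $s$ is *separable* if $s(S)=\sum_{c\in S}w(c)$ for polynomial-time computable weights $w$. The SAV score has the weights
$$w(c)=\sum_{a\in A:\,c\in U(a)}\frac1{|U(a)|}.$$
We allow rational weights and bounds. Multiplying by the least common multiple of the ballot sizes, and rounding the bound up, gives the equivalent integer formulation.

**Definition 1** (MAX-$(D,s)$-DSCR). The input is an election and a bound $\beta$. The task is to find a committee that maximizes the index $D$ subject to $s(S)\ge\beta$. In the decision variant $(D,s)$-DSCR, a rational $\delta$ is also given, and the question is whether some committee has $s(S)\ge\beta$ and $D(S)\ge\delta$.

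We denote the input length by $N$. The order $q$ is always fixed, and hidden constants may depend on it. The notation $\tilde O$ hides factors that are polynomial in $\log n$.

By the sparsification lemma [Impagliazzo et al., 2001], ETH implies that 3-SAT with $n$ clauses cannot be solved in time $2^{o(n)}$. This remains true if every literal occurs in at most two clauses: give each occurrence of a variable its own copy, and join the copies by a cycle of implications [Tovey, 1984].

## 3 The Diversity Indices

Let $\varphi(x)=x^q$ for $q\ne1$ and $\varphi(x)=x\ln x$ for $q=1$, with $\varphi(0)=0$ in all cases. Let $\chi=1$ for $q\ge1$ and $\chi=-1$ for $q<1$. The *index of order $q$* is
$$D_q(S)=-\chi\sum_{i\in[m]}\varphi(p_i(S)).$$
Thus $D_0$, $D_1$, and $D_2$ are Richness, Shannon's entropy, and the negated Simpson index. The Hill number, the Rényi entropy, and the Tsallis entropy of order $q$ are strictly increasing functions of $D_q$, so they have the same optimal committees.

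It is convenient to work with counts. With $\Phi(S)=\sum_i\varphi(n_i(S))$, we have
$$D_q(S)=-\chi\,\Phi(S)/k^q\quad(q\neq1),\qquad D_1(S)=\ln k-\Phi(S)/k.\tag{1}$$
Giving one more seat to a label that has $a$ seats changes $\Phi$ by the *gain* $g(a)=\varphi(a+1)-\varphi(a)$.

*Example 1.* For $q=1/2$,
$$g(4)+g(5)+g(6)+g(7)=\sqrt8-\sqrt4=2\,g(1).$$
The left side describes one unit of flow that travels from $4$ to $8$ in four steps of length one. The right side describes two half-units that make the same trip in one step of length four. Longer steps thus carry finer fractions of flow. Our reduction rests on this effect. ◁

To *balance* two labels with counts $x$ and $x+t$, where $t\ge2$, is to move $\lfloor t/2\rfloor$ seats from the second label to the first. *Prioritization of Rare Label Balancing* [Böhm et al., 2026a, Property 3] concerns two pairs with the same $t$ that can both be balanced. It demands that balancing the pair with the smaller $x$ yields a strictly more diverse committee.

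**Observation 1 (⋆).** For $q\ge0$, the index $D_q$ satisfies Prioritization of Rare Label Balancing if and only if $0<q<2$.

## 4 Which orders can be maximized?

We begin with the algorithms.

**Observation 2 (⋆).** Let $q\ge0$ be rational and let $s$ be separable.

1. If $q\in\{0,2,3,\dots\}$, then MAX-$(D_q,s)$-DSCR is polynomial-time solvable.
2. If the score bound can be met, then a committee that meets it, and whose diversity is within an additive $\varepsilon$ of the optimum, can be found in time polynomial in $N$ and $1/\varepsilon$.
3. MAX-$(D_q,s)$-DSCR can be solved in time $2^{O(\sqrt k)}N^{O(1)}$.

Under ETH, the first part already lists all tractable rational orders for SAV.

**Theorem 1.** Assume ETH and let $q\ge0$ be rational. Then $(D_q,\mathrm{score}_{\mathrm{SAV}})$-DSCR is polynomial-time solvable if and only if $q\in\{0,2,3,\dots\}$. The same holds for MAX-$(D_q,\mathrm{score}_{\mathrm{SAV}})$-DSCR.

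This follows from Observation 2 and the next result, which we prove in Section 5.

**Theorem 2.** Assume ETH. Let $q>0$ be rational with $q\notin\{2,3,\dots\}$, and let $0<\eta<1$.

1. Neither $(D_q,\mathrm{score}_{\mathrm{SAV}})$-DSCR nor its maximization variant can be solved in time $2^{O((\log N)^{2-\eta})}$.
2. If $q\ne1$, then the approximation task of Observation 2(2) cannot be solved for SAV in time $N^{O(1)}\cdot2^{O((\log(1/\varepsilon))^{1-\eta})}$.

By the second part, the hardness persists when the answer is needed only to a prescribed number of digits. It therefore does not stem from the cost of comparing sums of radicals exactly.

Theorem 1 and Observation 1 together give the following.

**Corollary 1.** Assuming ETH, there is no rational $q\ge0$ for which $D_q$ satisfies Prioritization of Rare Label Balancing and $(D_q,\mathrm{score}_{\mathrm{SAV}})$-DSCR is in P.

## 5 Encoding Formulas into Elections

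Fix $q$ as in Theorem 2. Write $q=r/d$ with integers $r\ge1$ and $d\ge2$, taking $r=d=2$ if $q=1$. Let $B=2^d$.

The first lemma shows that the two bounds of an instance can prescribe a sum of gains with high precision. For a list $a_1,\dots,a_M$ and $X\subseteq[M]$, write $g(X)=\sum_{i\in X}g(a_i)$.

**Lemma 1 (⋆).** Let $a_1,\dots,a_M$ be positive integers, let $K\in\{0,\dots,M\}$, and let $\gamma<1$ be a power of two. Let $\tau$ be a real number that can be approximated to $j$ bits in time polynomial in $j+\sum_i a_i$. In time polynomial in $\sum_ia_i+|\tau|+\log(1/\gamma)$, one can construct an election and bounds $\beta,\delta$ with the following properties.

1. If $g(X)=\tau$ for some $X$ of size $K$, then some committee has SAV score at least $\beta$ and diversity at least $\delta+\gamma/(4k^q)$.
2. From any committee with SAV score at least $\beta$ and diversity at least $\delta$, one can read off a set $X$ with $|g(X)-\tau|<\gamma$.

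It remains to encode a formula of size $n$ using numbers $a_i\le2^{\tilde O(\sqrt n)}$. We turn the formula into a flow network, draw the network on the number line, and show that one sum of gains detects every violation of flow conservation.

### 5.1 From Formulas to Flows

Take a 3-SAT formula in which every literal occurs in at most two clauses. We build a directed network with a demand $b_i$ at each node $i$.

- Each variable has a node of demand $-1$, each literal a node of demand $0$, and each clause a node of demand $1/2$.
- Each variable has arcs to its two literals. We call these the *variable arcs*.
- Each literal has arcs to the clauses containing it and to a drain node of its own.
- The drain nodes form a directed path. The last one has the demand that makes all demands sum to zero, and the others have demand $0$.

Let $n$ be the total number of nodes and arcs. It is linear in the number of clauses, and we assume that it is sufficiently large. Each node is incident with at most four arcs.

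A *valid flow* assigns nonnegative reals to the arcs, and integers to the variable arcs, so that inflow minus outflow equals $b_i$ at every node $i$.

**Lemma 2.** If a valid flow exists, then the formula is satisfiable. If the formula is satisfiable, then there is a valid flow with values in $\frac12\mathbb Z\cap[0,n]$.

*Proof.* In a valid flow, exactly one literal of each variable receives flow, and every clause receives flow from such a literal. Conversely, send one unit to every true literal. Let every clause take $1/2$ from one of its true literals, and drain the rest. No literal serves more than two clauses, so this is possible. ∎

### 5.2 Drawing the Network on the Number Line

**Levels.** Let $Y=\lceil\sqrt n\ln^2n\rceil$. By the prime number theorem, the interval $[Y,(1+\frac1{10d})Y]$ contains four disjoint groups of $\lceil\sqrt n\rceil$ primes each. Give every node $i$ a distinct *level* $u_i$. For a variable node, $u_i$ is the product of a prime from the first group and one from the second. All other nodes use the third and fourth groups in the same way.

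All levels are odd, and the two ends of a variable arc have coprime levels. Since $(1+\frac1{10d})^{2d}<\frac54$, we have
$$Y^{2d}\le u_i^d<\tfrac54Y^{2d}.$$

**Roots and hubs.** Let $P$ be a prime in $[n^3,2n^3]$. Let $J$ be the least integer with $B^J\ge4BPY^{2d}$, and let $W=Y^{2d}B^J$. Then $J=O(\log n)$ and $W=n^{O(1)}$. The *root* of node $i$ is
$$\rho_i=u_i^dB^J\in[W,\tfrac54W).$$

Split $[\frac32W,2W)$ into $P$ half-open *cells* of equal length. For each arc $h=(i,i')$ we will choose one cell. The *hub* $\theta_h$ is the smallest number $c\,(u_iu_{i'})^d$ in that cell for which the integer $c$ is

- odd, if $h$ is a variable arc;
- divisible by $B$, otherwise.

It exists because a cell has length $W/(2P)\ge2BY^{4d}\ge B(u_iu_{i'})^d$. Every hub lies strictly between $\rho_i$ and $2\rho_i$ for every node $i$.

**Walks.** Let $z\in[\rho_i,2\rho_i]$ be a multiple of $u_i^d$. Its *rank* is the largest $j$ for which $u_i^dB^j$ divides $z$. The two endpoints of the interval have rank $J$, and all other such points have smaller rank.

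Each arc $h$ has two *walks*, one for each of its ends $i$. Both start at $\theta_h$. From a point of rank $j$, the walk moves a distance of $u_i^dB^j$. If $i$ is the tail of $h$, it moves left until it reaches $\rho_i$. If $i$ is the head, it moves right until it reaches $2\rho_i$. It cannot overshoot, since each distance divides both the current point and $\rho_i$.

Each move decrements or increments the lowest nonzero base-$B$ digit of $z/u_i^d$. Hence ranks never decrease along a walk, and a walk has at most $B-1$ points of each rank. Summing the distances shows that every point $z$ of rank $j$ on the walk satisfies
$$|z-\theta_h|<u_i^dB^{j+1}.\tag{2}$$

Let $V_i$ consist of $\rho_i$ and all points that the walks for node $i$ visit after their start. Let $\Theta\subseteq[W,3W]$ consist of all hubs and all points of the sets $V_i$.

**Lemma 3 (⋆).** In time $2^{O(\log^6n)}$, the cells can be chosen so that

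1. the sets $V_i$ and $\{\theta_h\}$, over all nodes $i$ and arcs $h$, are pairwise disjoint, and
2. every interval of length $W/n$ contains at most $\Gamma=\lceil\ln^7n\rceil$ points of $\Theta$.

We fix such a choice.

**Routes and loads.** The *route* of $h=(i,i')$ follows the walk for $i$ backwards from $\rho_i$ to $\theta_h$. It then follows the walk for $i'$ to $2\rho_{i'}$ and ends with one step to $\rho_{i'}$. We regard steps of different routes as different, so there are $O(n\log n)$ steps in total.

Every step $\sigma$ joins two consecutive multiples of $v_\sigma^d$, where its *scale* $v_\sigma$ is $2^j$ times the level of its node, for some $0\le j\le J$. The last step of the route has scale $2^Ju_{i'}$.

Let $R=n(2^{J+1}Y^2)^r=n^{O(1)}$. A *load* $x$ assigns an integer $x_\sigma\in[0,R]$ to each step. We think of $\sigma$ as carrying the flow $x_\sigma/v_\sigma^r$. The *error* of $x$ at $z\in\Theta$ is
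$$y_x(z)=\sum_{\sigma\text{ enters }z}\frac{x_\sigma}{v_\sigma^r}-\sum_{\sigma\text{ leaves }z}\frac{x_\sigma}{v_\sigma^r}-b(z),$$
where $b(\rho_i)=b_i$ and $b(z)=0$ at all other points.

**Lemma 4.** The formula is satisfiable if and only if some load $x$ has $y_x=0$.

*Proof.* Given a half-integral valid flow $f$ as in Lemma 2, set $x_\sigma=f(h)v_\sigma^r\le R$ along the route of $h$. If $h$ is a variable arc, then $f(h)$ is an integer. Otherwise the hub has positive rank on both walks, so all scales on the route are even. In both cases $x_\sigma$ is an integer, and flow conservation gives $y_x=0$.

Conversely, let $y_x=0$. By Lemma 3(1), exactly one step enters $\theta_h$ and exactly one leaves it. They carry the same flow, which we call $f(h)$. Every step that touches no hub has both ends in one set $V_i$. Summing $y_x$ over $V_i$ therefore shows that $f$ meets the demand $b_i$.

The hub of a variable arc $h=(i,i')$ is odd, so its two steps have the coprime scales $u_i$ and $u_{i'}$. Hence
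$$f(h)\in u_i^{-r}\mathbb Z\cap u_{i'}^{-r}\mathbb Z=\mathbb Z.$$
Thus $f$ is valid, and Lemma 2 applies. ∎

### 5.3 Detecting Every Error with One Sum

Let $Q$ be $2^J$ times the product of the primes in the four groups. Every scale divides $Q$. We have $Q=2^{\tilde O(\sqrt n)}$, because only $O(\sqrt n)$ primes are in use.

Let $Z$ be a positive multiple of $Q^d$, to be chosen below. For a step $\sigma$ from $z$ to $z'$, let $o_\sigma\in\{-1,1\}$ be the sign of $z'-z$, and define the positive integer
$$a_\sigma=\bigl(Z+\min\{z,z'\}\bigr)/v_\sigma^d.$$
Since $(v_\sigma^d)^q=v_\sigma^r$, we have for $q\ne1$
$$o_\sigma\,g(a_\sigma)=\frac{\varphi(Z+z')-\varphi(Z+z)}{v_\sigma^r}.$$
For $q=1$, the same holds with the additional term $-o_\sigma\ln v_\sigma^2$ on the right. Put $\omega_x=1$ for $q\ne1$ and $\omega_x=\prod_\sigma v_\sigma^{2o_\sigma x_\sigma}$ for $q=1$. Summing over the steps gives
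$$\sum_\sigma o_\sigma x_\sigma g(a_\sigma)=\sum_{z\in\Theta}\bigl(y_x(z)+b(z)\bigr)\varphi(Z+z)-\ln\omega_x.\tag{3}$$

By Lemma 3(1), the steps at any point involve at most two levels. Each $y_x(z)$ thus has a denominator of size $n^{O(1)}$. We can therefore fix an integer $\Lambda=n^{O(1)}$ such that, for every load $x$,

- $\sum_z|y_x(z)|\le\Lambda$;
- every nonzero $y_x(z)$ has absolute value at least $1/\Lambda$;
- every prime has an exponent in $[-\Lambda,\Lambda]$ in $\omega_x$.

For $q\ne1$, let $\Omega=\{1\}$. For $q=1$, let $\Omega$ contain all products of the prime divisors of $Q$ with integer exponents in $[-\Lambda,\Lambda]$. Then $\omega_x\in\Omega$ and $|\Omega|\le2^{\tilde O(\sqrt n)}$.

**Lemma 5.** In time $2^{\tilde O(\sqrt n)}$, one can find a positive multiple $Z\le2^{\tilde O(\sqrt n)}$ of $Q^d$ and a power of two $\gamma<1$ such that
$$\Bigl|\sum_{z\in\Theta}y_x(z)\varphi(Z+z)+\ln\frac{\omega}{\omega_x}\Bigr|\ge\gamma$$
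for all $\omega\in\Omega$ and all loads $x$ with $y_x\ne0$. Here $\log(1/\gamma)=\tilde O(n)$ for $q\neq 1$, and $\log(1/\gamma)\le2^{\tilde O(\sqrt n)}$ for $q=1$.

*Proof.* Write $y=y_x$.

**Non-integer orders.** We first show that one of the first $\tilde O(\sqrt n)$ moments $\mu_j=\sum_zy(z)z^j$ is nonzero.

Let $z_0$ be the smallest point of the support of $y$. Let $E$ be the set of support points strictly between $z_0$ and $z_0+W/n$. By Lemma 3(2), $|E|\le\Gamma$. Let $T_t$ be the Chebyshev polynomial of degree
$$t=\bigl\lceil\sqrt n\,\log_2\bigl(4\Lambda^2(2W)^\Gamma\bigr)\bigr\rceil,$$
and put
$$F(z)=T_t\Bigl(1+\frac1n-\frac{z-z_0}{W}\Bigr)\prod_{z'\in E}(z-z').$$
The degree of $F$ is at most $\Delta=t+\Gamma=\tilde O(\sqrt n)$, and $F$ vanishes on $E$.

At a support point $z\ge z_0+W/n$, the argument of $T_t$ lies in $[-1,1]$, so $|F(z)|\le(2W)^\Gamma$. At $z_0$, the factors $z_0-z'$ are nonzero integers. Using $T_t(\xi)\ge\frac12(\xi+\sqrt{\xi^2-1})^t$ for $\xi\ge1$, we get
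$$|F(z_0)|\ge\tfrac12\bigl(1+1/\sqrt n\bigr)^t\ge\tfrac12\,2^{t/\sqrt n}\ge2\Lambda^2(2W)^\Gamma.$$
In $\sum_zy(z)F(z)$, the term at $z_0$ thus has absolute value at least $2\Lambda(2W)^\Gamma$. All other terms together contribute at most $\Lambda(2W)^\Gamma$. The sum is nonzero, and it is a linear combination of $\mu_0,\dots,\mu_\Delta$. Hence the least $j_0$ with $\mu_{j_0}\ne0$ satisfies $j_0\le\Delta$.

Next, we make this moment dominate. Let $\kappa=3W(q+1)$, and let $Z$ be the least multiple of $Q^d$ with
$$Z\ge4\Lambda Q^r(d\Delta)^\Delta\kappa^{\Delta+1}.$$
This number does not depend on $x$, and $Z\le2^{\tilde O(\sqrt n)}$. The binomial series gives
$$\sum_zy(z)(Z+z)^q=Z^q\sum_{j\ge j_0}\binom qj\mu_jZ^{-j}.\tag{4}$$

Every $y(z)$ is a multiple of $Q^{-r}$, so $|\mu_{j_0}|\ge Q^{-r}$. Because $q$ is not an integer, $|q-i|\ge1/d$ for all integers $i$. This yields $|\binom q{j_0}|\ge(d\Delta)^{-\Delta}$. (For integer orders, this is the step that fails.) The first term of the series in (4) therefore has absolute value at least
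$$Q^{-r}(d\Delta)^{-\Delta}Z^{-j_0}\ge4\Lambda\kappa^{\Delta+1}Z^{-j_0-1}.$$
Since $|\binom qj|\le(q+1)^j$ and $|\mu_j|\le\Lambda(3W)^j$, the remaining terms contribute at most
$$\Lambda\sum_{j>j_0}(\kappa/Z)^j\le2\Lambda\kappa^{\Delta+1}Z^{-j_0-1}.$$
So (4) has absolute value at least $Z^{-\Delta-1}$. We round this down to a power of two $\gamma$, which has $\log(1/\gamma)=\tilde O(n)$.

**Order one.** For $H\ge3W$, the number of integers in $[1,H]$ with no prime factor above $3W$ is
$$O\Bigl(H\exp\Bigl(-\frac{\ln H}{2\ln 3W}\Bigr)\Bigr)$$
[Tenenbaum, 2015, Theorem III.5.1]. For a suitable $H\le2^{\tilde O(\sqrt n)}$ with $H\ge6W+2Q^d$, this is less than $H/(4Q^d|\Theta|)$. There are at least $H/(4Q^d)$ positive multiples of $Q^d$ up to $H/2$. Hence one of them, $Z$, is such that every $Z+z$ with $z\in\Theta$ has a prime factor above $3W$. We find it by exhaustive search and trial division.

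All numbers $y(z)(Z+z)$ are integers, because $v_\sigma^2$ divides $Z+z$ for each step $\sigma$ at $z$, and $Z+\rho_i$ is even. The expression in the lemma is thus the logarithm of the rational number
$$\frac{\omega}{\omega_x}\prod_z(Z+z)^{y(z)(Z+z)}.$$
Take $z$ with $y(z)\ne0$. A prime factor of $Z+z$ above $3W$ divides neither $Q$ nor any other $Z+z'$ with $z'\in\Theta$. So this rational number is not $1$.

Its numerator and denominator are at most $H'=Q^{2\Lambda}(Z+3W)^{\Lambda(Z+3W)}$. Its logarithm therefore has absolute value at least $1/H'$, which we round down to a power of two $\gamma$. ∎

### 5.4 Proof of Theorem 2

Take $Z$ and $\gamma$ from Lemma 5. Form the list $a_1,\dots,a_M$ that contains $R$ copies of $a_\sigma$ for every step $\sigma$. Then $M=n^{O(1)}$.

A set $X\subseteq[M]$ defines a load $x$: the value $x_\sigma$ counts the copies for $\sigma$ inside $X$ if $o_\sigma=1$, and those outside $X$ if $o_\sigma=-1$. Every load arises in this way. For $\omega\in\Omega$, let
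$$\tau_\omega=\sum_ib_i\,\varphi(Z+\rho_i)+R\sum_{\sigma:\,o_\sigma=-1}g(a_\sigma)-\ln\omega.$$
By (3),
$$g(X)-\tau_\omega=\sum_{z\in\Theta}y_x(z)\varphi(Z+z)+\ln\frac{\omega}{\omega_x}.\tag{5}$$

Apply Lemma 1 with $\tau=\tau_\omega$, for every $K\in\{0,\dots,M\}$ and every $\omega\in\Omega$. This produces at most $2^{\tilde O(\sqrt n)}$ instances of length $N\le2^{\tilde O(\sqrt n)}$, in total time $2^{\tilde O(\sqrt n)}$.

If the formula is satisfiable, Lemma 4 gives a set $X$ whose load has $y_x=0$. By (5), $g(X)=\tau_{\omega_x}$. So one of the instances has a committee with score at least $\beta$ and diversity at least $\delta+\gamma/(4k^q)$.

Conversely, a committee that meets both bounds in any of the instances yields a set $X$ with $|g(X)-\tau_\omega|<\gamma$. By (5) and Lemma 5, its load has $y_x=0$. By Lemma 4, the formula is satisfiable.

An algorithm for the decision variant thus decides satisfiability. So does an algorithm for the maximization variant: read off a load from each returned committee and test $y_x=0$ in rational arithmetic. With the running time in part 1, the total time would be $2^{\tilde O(n^{1-\eta/2})}=2^{o(n)}$, contradicting ETH.

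The same test works for committees whose diversity is within $\varepsilon=\gamma/(4k^{\lceil q\rceil})$ of the optimum. For $q\ne1$, we have $\log(1/\varepsilon)=\tilde O(n)$. The running time in part 2 would again give total time $2^{o(n)}$. ∎

## 6 Epilogue

Under ETH, we determined which Hill numbers of rational order can be maximized in polynomial time subject to an SAV score bound. The lower bound concerns exact or very precise optimization. An organizer who accepts a small additive loss in diversity can use any rational order, by Observation 2.

Our reduction takes subexponential time, so it does not establish NP-hardness. Whether the non-integer orders are NP-hard remains open. So does their exact complexity between the quasi-polynomial lower bound and the $2^{O(\sqrt k)}N^{O(1)}$ algorithm. A polynomial reduction along our lines would need a separation bound for polynomially large radicands.

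We also leave the irrational orders open. Our construction needs many integers whose $q$-th powers are rational, so these orders call for a different idea.

# Appendix

## A Supplementary Material for Section 3

### A.1 Proof of Observation 1

Let $q>0$, $t_1=\lfloor t/2\rfloor$, and $t_2=t-t_1$. By (1), balancing the counts $x$ and $x+t$ increases $k^qD_q$ by
$$\chi\bigl(\varphi(x)+\varphi(x+t)-\varphi(x+t_1)-\varphi(x+t_2)\bigr)=\int_0^{t_1}\!\!\int_0^{t_2}\chi\varphi''(x+\xi+\zeta)\,d\zeta\,d\xi.$$
The function $\chi\varphi''(\xi)$ is a positive constant times $\xi^{q-2}$. Hence the increase is strictly decreasing in $x$ for $q<2$, constant for $q=2$, and strictly increasing for $q>2$. For $q=0$, the increase is zero for all $x\ge1$. ∎

## B Supplementary Material for Section 4

### B.1 Proof of Observation 2

For given label counts, the score is maximized by taking the heaviest candidates of each label. Let $c(0),\dots,c(k)$ be integer costs. Process the labels one at a time, and store the best score for every number of used seats and every total cost. This finds a committee that minimizes $\sum_ic(n_i)$ subject to the score bound, in time polynomial in $N$ and $\max_j|c(j)|$.

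(1) Take $c(j)=\chi\varphi(j)$.

(2) Following the rounding approach of Ibarra and Kim [1975], take an integer $c(j)$ within distance $1$ of $2m\chi\varphi(j)/\varepsilon$. The cost of any committee $S$ is then within $m$ of $2m\chi\Phi(S)/\varepsilon$. The returned committee thus minimizes $\chi\Phi$ up to an additive $\varepsilon$, and (1) gives the claim.

(3) There are $2^{O(\sqrt k)}$ partitions of $k$. For each partition, a maximum-weight matching of its parts to labels with enough candidates gives the best score. It remains to compare the values of $\Phi$ for two partitions.

For $q=1$, compare the integers $\prod_in_i^{n_i}$. Otherwise, write $q=r/d$. A partition has $O(\sqrt k)$ distinct parts, so the difference of the two values is an algebraic integer of degree at most $d^{O(\sqrt k)}$. Its conjugates have absolute value at most $2k^{q+1}$, and its norm is an integer. The difference is therefore zero or at least $(2k^{q+1})^{-d^{O(\sqrt k)}}$ in absolute value. So $2^{O(\sqrt k)}$ bits of precision decide the comparison. ∎

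## C Supplementary Material for Section 5

### C.1 Proof of Lemma 1

Let $\Pi$ be the product of the first $\pi=\lceil\log_2(4M/\gamma)\rceil$ primes, so that $1/\Pi\le\gamma/(4M)$. Compute numbers $t_i\in\frac1\Pi\mathbb Z$ for $i\in[M]$, and a rational $t_0$, with
$$|t_i-\chi g(a_i)|\le1/\Pi,\qquad\chi\tau-\gamma/2\le t_0\le\chi\tau-\gamma/4.$$
Let $G=\lceil\pi+\sum_{i=0}^M|t_i|\rceil$.

**The election.** For each $i\in[M]$, create a label with $a_i$ *fixed* candidates and one *optional* candidate. Each fixed candidate is approved by $8G$ agents who approve nobody else.

By the Chinese remainder theorem, we can compute integers $0\le z_{i,\alpha}<\alpha$, one for each prime $\alpha\mid\Pi$, such that $t_i-\sum_\alpha z_{i,\alpha}/\alpha$ is an integer. For each $\alpha$, add $z_{i,\alpha}$ agents who each approve the optional candidate of label $i$ and $\alpha-1$ new *dummy* candidates. Add a further
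$$4G+t_i-\sum_\alpha z_{i,\alpha}/\alpha\ge0$$
agents who approve only that optional candidate. All dummies share one additional label.

The SAV weights are now $8G$ for a fixed candidate, $4G+t_i$ for the optional candidate of label $i$, and at most $1/2$ for a dummy. Set
$$k=\sum_ia_i+K,\qquad\beta=8G\sum_ia_i+4GK+t_0.$$
Let $D^*$ be the value of (1) at $\Phi=\sum_i\varphi(a_i)+\tau$. Compute a rational $\delta$ with
$$D^*-\frac{\gamma}{2k^q}\le\delta\le D^*-\frac{\gamma}{4k^q}.$$
The numbers $G$ and $\pi$, the primes $\alpha$, and the required number of bits are polynomially bounded. The construction therefore takes the stated time.

**Correctness.** A committee that omits a fixed candidate or contains a dummy has score at most
$$8G\sum_ia_i+4GK-\bigl(4G-\tfrac12\bigr)+\sum_{i=1}^M|t_i|<\beta.$$
Every other committee consists of all fixed candidates and the optional candidates of a set $X$ of size $K$. Its score is $\beta+\sum_{i\in X}t_i-t_0$, and its diversity is $D^*-\chi(g(X)-\tau)/k^q$. Moreover, $\sum_{i\in X}t_i$ is within $\gamma/4$ of $\chi g(X)$.

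If $g(X)=\tau$, then $\sum_{i\in X}t_i\ge\chi\tau-\gamma/4\ge t_0$, and the diversity is $D^*$. This proves part 1.

If a committee meets both bounds, then the score bound gives $\chi(g(X)-\tau)\ge-3\gamma/4$, and the diversity bound gives $\chi(g(X)-\tau)\le\gamma/2$. This proves part 2. ∎

### C.2 Proof of Lemma 3

Let $t=\lceil\ln^5n\rceil$. Identify the cells with the field $\mathbb F_P$, and identify the arcs with distinct elements of $\mathbb F_P$. Pick a uniformly random polynomial $\psi$ over $\mathbb F_P$ of degree less than $t$, and give arc $h$ the cell $\psi(h)$. The cells are then uniform and $t$-wise independent.

We show that both properties hold with probability $1-o(1)$. They can be checked in polynomial time, so it then suffices to try all $P^t=2^{O(\log^6n)}$ polynomials.

A hub lies in a given interval of length $\ell$ with probability at most $2\ell/W+2/P$. Together with (2), this gives the following for every arc $h$, end $i$ of $h$, rank $j$, and interval $I$ of length $|I|$:
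$$\Pr[\text{the walk of }h\text{ for }i\text{ has a point of rank }j\text{ in }I]=O\Bigl(\frac{u_i^dB^j+|I|}{W}+\frac1P\Bigr).\tag{6}$$

**Disjointness.** Roots are smaller than hubs. For $i'\ne i$, the root $\rho_i$ is not in $V_{i'}$, since $u_{i'}$ does not divide it. The two walks of one arc move away from their hub in opposite directions. This leaves two kinds of collision, both between different arcs $h$ and $h'$.

First, $\theta_h$ may lie on a walk of $h'$, possibly at its start. Given the cell of $h'$, these walks have $O(\log n)$ points. Over all pairs of arcs, the probability is $O(n^2\log n/P)=o(1)$.

Second, for nodes $i\ne i'$, a point of rank $j$ on the walk of $h$ for $i$ may equal a point of rank $j'$ on the walk of $h'$ for $i'$. Let $\ell=u_i^dB^j$ and $\ell'=u_{i'}^dB^{j'}$, and assume by symmetry that $\ell\le\ell'$.

- If $\ell\le W/P$, condition on the cell of $h'$. There are fewer than $B$ points to hit, so (6) bounds the probability by $O(1/P)$.
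- Otherwise, the common point is one of at most $3W/\operatorname{lcm}(\ell,\ell')$ common multiples. By (6) and pairwise independence, the probability is
$$O\Bigl(\frac{W}{\operatorname{lcm}(\ell,\ell')}\cdot\frac{\ell\ell'}{W^2}\Bigr)=O\Bigl(\frac{\gcd(\ell,\ell')}{W}\Bigr),$$
and it is zero unless $\operatorname{lcm}(\ell,\ell')\le3W$. Each of $u_i$ and $u_{i'}$ has a prime factor of size at least $Y$ that the other lacks. Thus $\operatorname{lcm}(\ell,\ell')/\gcd(\ell,\ell')\ge Y^{2d}\ge Y^4$, and the probability is $O(Y^{-4})$.

There are $O(n^2\log^2n)$ choices of arcs, ends, and ranks. Since $P\ge n^3$ and $Y^4\ge n^2\ln^8n$, the total probability is $o(1)$.

**Spread.** Cover $[W,3W]$ by $2n$ intervals of length $W/n$. Fix one such interval $I$, a rank $j$, and a side (tail or head). For each arc $h$, let $E_h$ be the event that its walk on that side has a point of rank $j$ in $I$. We claim that
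$$\nu:=\sum_h\Pr[E_h]=O(\log^4n).$$

Let $\ell=Y^{2d}B^j$. By (6), $\Pr[E_h]=O(\ell/W+1/n)$. This proves the claim if $\ell\le W/n$.

Now let $\ell>W/n$. The event $E_h$ requires that $I$ contain a multiple $c\,u_i^dB^j$, where $i$ is the relevant end of $h$ and $1\le c\le3W/\ell$. For fixed $c$, the levels with this property lie within a factor $1+1/n$ of each other. They are distinct integers below $2Y^2$, so there are $O(Y^2/n)=O(\log^4n)$ of them. Each node has at most four arcs. Hence only $O((W/\ell)\log^4n)$ events have positive probability, and each has probability $O(\ell/W)$. This proves the claim.

By $t$-wise independence, the probability that at least $t$ of the events $E_h$ occur is at most
$$\nu^t/t!\le(e\nu/t)^t\le2^{-t}$$
for large $n$. There are $O(n\log n)$ choices of interval, rank, and side. So with probability $1-o(1)$, every $I$ contains at most $2(J+1)Bt=O(\log^6n)$ points of walks, hubs included.

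The count above with $c=1$ and $j=J$ shows that $I$ contains $O(\log^4n)$ roots. Any interval of length $W/n$ meets at most three intervals of the cover. It therefore contains $O(\log^6n)$ points of $\Theta$, which is at most $\Gamma$ for large $n$. ∎
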